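\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bK}{\mathbf K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Hess}{Hess}

\title[Walsh's theorem for root systems]{The frozen convolution of Calogero-Moser-Sutherland models and Walsh's theorem for all root systems with constant multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass[2020]{Primary 33C67; Secondary 20F55, 20C08, 26C10, 34A05, 60B20, 82C22}
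\keywords{Calogero-Moser-Sutherland models, freezing limit, finite free convolution, product formula for Bessel functions, Krein condition.}

\begin{abstract}
In the freezing regime, the product formula for the Bessel functions of a root system degenerates into a deterministic addition of complex orbits of the reflection group. For this addition, the solutions of the frozen Calogero-Moser-Sutherland ODE are straight lines. In type A it is the finite free convolution, which preserves real zeros by a theorem of Walsh. We prove that sums of real points are real for every root system with constant multiplicity, including $E_6,E_7,E_8,F_4,H_3$, and $H_4$. The main input is the Krein condition for finite buildings. Under the same assumption we show that the limit covariance is positive semidefinite, and we obtain Stam and entropy power inequalities.
\end{abstract}

\maketitle

\section{Introduction}

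The rational Calogero-Moser-Sutherland particle models have stochastic counterparts, the multivariate Bessel processes; see \cite{RV} for a survey. These diffusions depend on a root system and a multiplicity $k$, and after rescaling they become deterministic for $k\to\infty$.

To fix notation, let $R$ be a reduced, not necessarily crystallographic root system which spans $V=\R^N$. Let $W$ be its reflection group, $R_+$ a positive subsystem, and $C$ the closed Weyl chamber. We write $\alpha(x)=\langle\alpha,x\rangle$ and fix a $W$-invariant function $\kappa:R\to\,]0,\infty[$. For $k=\beta\kappa$ and $\beta\to\infty$, the limit dynamics is
\begin{equation}\label{ode}
\frac{dx}{dt}=H(x):=\frac12\nabla\ln w(x),\qquad w(x):=\prod_{\alpha\in R_+}|\alpha(x)|^{2\kappa_\alpha};
\end{equation}
see \cite{AV}. Voit and Woerner \cite{VW} studied this ODE for the types A, B, and D. They found that elementary symmetric polynomials turn it into a triangular linear system, and they deduced that it can be started anywhere on $\partial C$.

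Behind these results there is an addition law. In type A, the finite free convolution $x\boxplus y$ of $x,y\in\R^n$ consists of the zeros of
$$\frac1{n!}\sum_{\sigma\in S_n}\prod_{i=1}^n(t-x_i-y_{\sigma(i)}).$$
These zeros are real by a theorem of Walsh \cite{Wa, MSS}, and the solution of \eqref{ode} with start in $x_0$ is the convolution of $x_0$ with the solution which starts in $0$. In type B the same role is played by the rectangular convolution \cite{CM}. Here the analogue of Walsh's theorem is due to Gribinski and Marcus \cite{GrM} for integer parameters and to Perales \cite{P} in general.

Both operations are freezing limits of the product formula
\begin{equation}\label{product}
J_k(x,\lambda)J_k(y,\lambda)=(\delta_x*_k\delta_y)\bigl(J_k(\cdot,\lambda)\bigr)
\end{equation}
for the Bessel functions $J_k$ of Dunkl theory; see \cite{GoM, X}. Comparison of coefficients in $\lambda$ defines $\delta_x*_k\delta_y$ as a linear functional on the $W$-invariant polynomials. Whether it is a probability measure is a well-known question \cite{Ro, GoM}, and Walsh's theorem is the affirmative answer for type A and $k=\infty$. Cuenca and McSwiggen \cite{CM} suggest a theory of such convolutions for general root systems. The proofs quoted above, however, depend on the polynomials $\prod(t-x_i)$ or $\prod(t-x_i^2)$, and we know of no published result for the exceptional types of rank at least $3$.

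In this paper we settle the case $k=\infty$ for all root systems with constant multiplicity. For arbitrary $R$ and $\kappa$ we construct basic invariants $c=(c_1,\ldots,c_N)$ in which the solutions of \eqref{ode} move with constant velocity. The functionals $\delta_x*_{\beta\kappa}\delta_y$ then tend to evaluation at the orbit $x\boxplus y\subset\C^N$ given by
$$c(x\boxplus y)=c(x)+c(y).$$
Our main result, Theorem \ref{main}, states that \emph{for constant $\kappa$, the orbit $x\boxplus y$ is real whenever $x$ and $y$ are real}, and that the limit covariance around it is positive semidefinite. The theorem also covers $F_4$ when the two values of $\kappa$ have ratio $2$. In all these cases we obtain, with $\gamma:=\sum_{\alpha\in R_+}\kappa_\alpha$,
\begin{equation}\label{ineq}
\frac1{\|H(x\boxplus y)\|^2}\ge\frac1{\|H(x)\|^2}+\frac1{\|H(y)\|^2},\qquad
w(x\boxplus y)^{1/\gamma}\ge w(x)^{1/\gamma}+w(y)^{1/\gamma}.
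\end{equation}
In type A these are the finite free Stam and entropy power inequalities of \cite{GSS}. Together with \cite{P}, the reality of $x\boxplus y$ is thus known for all irreducible root systems and all multiplicities, except for $F_4$ with ratios other than $1/2,1,2$. That case remains open, and we make no claim about positivity for finite $k$.

The proof attaches a Hermitian form, a matrix-valued Bezoutian, to any three representations of $W$. If this form is semidefinite, an electrostatic argument in the spirit of Stieltjes excludes nonreal points. For crystallographic $R$ we derive the semidefiniteness, without case distinctions, from the Krein condition for the flag manifolds of finite Chevalley groups. The other root systems require an induction and, for $H_4$, a short character computation. Several tools have known models. The Bezoutian is a version of the Shapovalov form of Schechtman and Varchenko \cite{SV}, and its relation to Hessians follows \cite{Va2}. The kernel in Section 4 is a matrix version of Varchenko's form \cite{Va1}; compare also \cite{BS}. The idea of deducing reality from a definite form is taken from Mukhin, Tarasov, and Varchenko \cite{MTV}.

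We construct $\boxplus$ in Section 2 and the Bezoutian in Section 3. Its positivity is proved in Sections 4 and 5, and Section 6 contains the main results.

\section{The frozen convolution}

In this section $R$ and $\kappa$ are arbitrary. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^N$ and call a point regular if no root vanishes there. Sums over $\alpha$ run over $R_+$, and $A^T$, $A^*$ denote transpose and adjoint.

Let $W$ act on $\C^W$ by left translations. We write $s_\alpha$ for the left and $\tilde s_\alpha$ for the right translation by the reflection in $\alpha^\perp$. Let $D(x,\xi)$ be multiplication by $g\mapsto\langle gx,\xi\rangle$. For $x\in\C^N$ and regular $\lambda$, the symmetric matrices
$$G_\xi:=D(x,\xi)-\sum_\alpha\kappa_\alpha\frac{\alpha(\xi)}{\alpha(\lambda)}(1-s_\alpha)\qquad(\xi\in\C^N)$$
commute. This is the well-known flatness of the connection defined by the Dunkl operators; see \cite{Du, O}.

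We have $G_\lambda=D(x,\lambda)-\Omega$, where the central element $\Omega:=\sum_\alpha\kappa_\alpha(1-s_\alpha)$ is positive semidefinite and has the constants as its kernel. If $\|x\|\|\lambda\|$ is small, $G_\lambda$ therefore has a simple eigenvalue $\Lambda(x,\lambda)$ near $0$ with an eigenvector $a(x,\lambda)$ of mean $1$ and $a^Ta\ne0$. Both are holomorphic, also at singular points, and $a(x,g\lambda)=ga(x,\lambda)$. The function
$$S(x,\lambda):=\int_0^1\Lambda(x,t\lambda)\,\frac{dt}t$$
is $W$-invariant in each variable and satisfies $S(tx,\lambda)=S(x,t\lambda)$.

\begin{lemma}\label{eigen}
For regular $\lambda$ and regular $x$ respectively,
\begin{equation}\label{eigen-eq}
G_\xi a=\langle\xi,\nabla_\lambda S\rangle a,\qquad
\Bigl(D(\xi,\lambda)-\sum_\alpha\kappa_\alpha\frac{\alpha(\xi)}{\alpha(x)}(1-\tilde s_\alpha)\Bigr)a=\langle\xi,\nabla_xS\rangle a.
\end{equation}
\end{lemma}

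\begin{proof}
As $\Lambda$ is simple, $G_\xi a=q_\xi a$ for some scalar $q_\xi$. It equals the mean of $D(x,\xi)a$ and is thus holomorphic in $\lambda$. The derivative $\partial_\eta q_\xi=a^T(\partial_\eta G_\xi)a/a^Ta$ is symmetric in $\xi,\eta$. Hence $q$ is a gradient, and $q_\lambda=\Lambda$ shows that its potential is $S$. The substitution $g\mapsto g^{-1}$ exchanges $x$ with $\lambda$ and $s_\alpha$ with $\tilde s_\alpha$, which gives the second equation.
\end{proof}

Fix real homogeneous basic invariants $p_1=\langle\lambda,\lambda\rangle,p_2,\ldots,p_N$ of degrees $d_1,\ldots,d_N$. Near $\lambda=0$, $S$ is a holomorphic function of $x$ and $p=p(\lambda)$, and we expand
\begin{equation}\label{expansion}
S(x,\lambda)=\sum_ic_i(x)p_i+\frac12\sum_{i,j}c_{ij}(x)p_ip_j+O(\|p\|^3).
\end{equation}
Here $c_i$ and $c_{ij}=c_{ji}$ are real homogeneous invariants of degrees $d_i$ and $d_i+d_j$.

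\begin{lemma}\label{basic}
The polynomials $c_1,\ldots,c_N$ are basic invariants of $W$.
\end{lemma}

\begin{proof}
Let $x\in\C^N$ with $c(x)=0$, and let $I\subset\C[[\lambda]]$ be the ideal generated by the $p_i$. Then $S(x,\cdot)\in I^2$. For $f(\lambda):=a(x,\lambda)(e)$, the first equation in \eqref{eigen-eq} yields
$$\sum_\alpha\kappa_\alpha\alpha(\xi)\frac{f(\lambda)-f(s_\alpha\lambda)}{\alpha(\lambda)}\equiv\langle x,\xi\rangle f\pmod I.$$
The operator on the left preserves $I$ and lowers degrees, so it is nilpotent on the finite dimensional space $\C[[\lambda]]/I$. As $f(0)=1$, we get $x=0$. The $c_i$ are thus algebraically independent, and by comparison of Hilbert series they generate all invariants.
\end{proof}

Consequently $c:\C^N/W\to\C^N$ is bijective. We define the \emph{frozen convolution} and the associated covariance matrix by
$$x\boxplus y:=c^{-1}(c(x)+c(y)),\qquad\Sigma(x,y):=\bigl(c_{ij}(x)+c_{ij}(y)-c_{ij}(x\boxplus y)\bigr)_{i,j}.$$
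For each homogeneous invariant $f$, $f(x\boxplus y)$ is a homogeneous polynomial in $(x,y)$ of the same degree. Quadratic invariants are linear in $c$ and hence additive.

\begin{lemma}\label{freeze}
Let $x,y\in V$ and $\Xi:=\sqrt\beta\,(c-c(x\boxplus y))$. For $\beta\to\infty$,
\begin{equation}\label{clt}
(\delta_x*_{\beta\kappa}\delta_y)\bigl(e^{\langle v,\Xi\rangle}\bigr)\longrightarrow e^{v^T\Sigma(x,y)v/2}
\end{equation}
coefficientwise in $v$. In particular, $(\delta_x*_{\beta\kappa}\delta_y)(f)\to f(x\boxplus y)$ for all invariant polynomials $f$.
\end{lemma}

\begin{proof}
Let $E_k$ be the Dunkl kernel. The vector $\mathbf e(\lambda):=(E_{\beta\kappa}(gx,\beta\lambda))_{g\in W}$ satisfies $\partial_\xi\mathbf e=\beta G_\xi\mathbf e$ and has the mean $J_{\beta\kappa}(x,\beta\lambda)=:e^{\beta S^\beta(x,\lambda)}$. Write $\mathbf e=e^{\beta S^\beta}a^\beta$ and take $\xi=\lambda$. The homogeneous parts of degree $n\ge1$ are then determined by $a_0^\beta=1$ and
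$$nS^\beta_n=\text{mean of }D(x,\lambda)a^\beta_{n-1},\qquad
\Bigl(\Omega+\frac n\beta\Bigr)a_n^\beta=D(x,\lambda)a^\beta_{n-1}-\sum_{j=1}^njS_j^\beta a^\beta_{n-j},$$
where $a_n^\beta$ has mean $0$. For $1/\beta=0$ this is the recursion for $S$ and $a$. As $\Omega$ is invertible on the vectors of mean $0$, we obtain $S^\beta=S+O(1/\beta)$ coefficientwise.

Now substitute $p=v/\sqrt\beta$ and put $z_0:=x\boxplus y$. By \eqref{expansion},
$$e^{-\sqrt\beta\langle v,c(z_0)\rangle}J_{\beta\kappa}(\cdot,\beta\lambda)\longrightarrow\exp\Bigl(\langle v,\Xi\rangle+\frac12\sum_{i,j}c_{ij}(z_0)v_iv_j\Bigr)$$
as power series in $v$ whose coefficients are polynomials in $\Xi$. Give $v_i$ and $\Xi_i$ the weight $d_i$. On both sides, the coefficients of the monomials in $v$ of weight at most $n$ are polynomials of weight at most $n$, and on the right they form a basis of these polynomials. By \eqref{product}, the image of the left side under $\delta_x*_{\beta\kappa}\delta_y$ tends to $\exp(\frac12\sum(c_{ij}(x)+c_{ij}(y))v_iv_j)$. This gives \eqref{clt}.
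\end{proof}

Let $x_*$ be the point where $\ln w(x)-\|x\|^2/2$ is maximal on $C$. It is regular and satisfies $H(x_*)=x_*/2$.

\begin{lemma}\label{lines}
Each solution of \eqref{ode} satisfies $c(x(t))=c(x(0))+(t/2,0,\ldots,0)$, that is, $x(t)=x(0)\boxplus\sqrt t\,x_*$. Moreover, $\Sigma(x_*,x_*)$ is positive definite.
\end{lemma}

\begin{proof}
The function $J_{\beta\kappa}(\cdot,\beta\lambda)$ is an eigenfunction of $\Delta+2\beta\langle H,\nabla\rangle$ with eigenvalue $\beta^2p_1$. In the limit, $\langle\nabla_xS,\nabla_xS\rangle+2\langle H,\nabla_xS\rangle=p_1$, and thus
\begin{equation}\label{hj}
\langle H,\nabla c_i\rangle=\delta_{i1}/2,\qquad\langle H,\nabla c_{ij}\rangle=-\langle\nabla c_i,\nabla c_j\rangle.
\end{equation}
The first statement follows, since $\sqrt t\,x_*$ is a solution. In particular $x_*\boxplus x_*=\sqrt2\,x_*$.

Differentiating the first equation shows that $\nabla c_i(x_*)$ is an eigenvector of the symmetric Jacobian of $H$ at $x_*$, with eigenvalue $(1-d_i)/2$. Hence the entries $g_{ij}$ of the positive definite Gram matrix of these vectors vanish for $d_i\ne d_j$. The second equation gives $c_{ij}(x_*)=-g_{ij}/d_i$, so that $\Sigma(x_*,x_*)$ has the entries $(2^{d_i}-2)g_{ij}/d_i$.
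\end{proof}

\begin{example}\label{examples}
(1) In type A, $\boxplus$ is the finite free convolution of centered vectors, by Lemma \ref{freeze} and Theorem 1.2 of \cite{GoM}.

(2) For $B_N$ let $\kappa=1$ on $e_i\pm e_j$ and $\kappa=\nu$ on $e_i$. Then $\boxplus$ acts on the polynomials $\prod(t-x_i^2)$ as the rectangular convolution with parameter $\nu-1$. For $\nu\in\mathbb N$ this follows from the freezing limit in \cite{X}, because the proof of Lemma \ref{freeze} is not affected by bounded changes of $k$. It extends to all $\nu>0$, as both operations have coefficients which are rational in $\nu$.

(3) For $I_2(m)$, $m\ge3$, put $u=x_1^2+x_2^2$ and $v=\re(x_1+ix_2)^m$. Then $c_2$ is a multiple of $v-\vartheta u^{m/2}$, and $c_2(x_*)=0$ forces $|\vartheta|\le1$. The real points are given by $u\ge0$ and
$$-(1+\vartheta)u^{m/2}\le v-\vartheta u^{m/2}\le(1-\vartheta)u^{m/2}.$$
As $u^{m/2}$ is superadditive, they are preserved by $\boxplus$ for every $\kappa$.
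\end{example}

\section{The Bezoutian of a root system}

Let $E_1,E_2,E_3$ be real orthogonal representations of $W$. Let $M$ be the complexification of $E_1\otimes E_2\otimes E_3$ and $\rho$ the diagonal action on it. With upper indices for the factors, we put
$$B_\alpha:=\kappa_\alpha\bigl(1-s_\alpha^{(1)}-s_\alpha^{(2)}-s_\alpha^{(3)}\bigr),\qquad B:=\sum_\alpha B_\alpha,\qquad\theta_\xi(\lambda):=\sum_\alpha\frac{\alpha(\xi)}{\alpha(\lambda)}B_\alpha.$$
A \emph{flat} is an intersection $X$ of hyperplanes $\alpha^\perp$, including $V$ itself. Let $r(X)$ be its codimension, $R_X$ the set of positive roots which vanish on it, and $W_X$ the group generated by their reflections. We write $Y\gtrdot X$ if $Y\supset X$ and $r(Y)=r(X)-1$. Let $\cF_X$ be the real span of the functions $1/(\alpha_1\cdots\alpha_r)$, where $\alpha_1,\ldots,\alpha_r\in R_X$ is a basis of $X^\perp$. Let $\mathcal B_X$ be the real algebra generated by the $B_\alpha$ with $\alpha\in R_X$. The sum $B_X$ of these generators is central in $\mathcal B_X$.

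On the exterior algebra $\bigwedge\C^N$ we use the exterior multiplication $\eps_\xi$, the contraction $\iota_\xi=\eps_\xi^T$, and the orthogonal projections $\Pi_X$ onto the lines $\bigwedge^{r(X)}X^\perp$. An index $j$ stands for the $j$-th unit vector. On $\bigwedge\C^N\otimes M$ let
$$\Theta_X(\lambda):=\sum_{\alpha\in R_X}\frac{\eps_\alpha\otimes B_\alpha}{\alpha(\lambda)},\qquad\Theta:=\Theta_{\{0\}}=\sum_j\eps_j\otimes\theta_j.$$
We have
\begin{equation}\label{koszul}
\Theta_X(\lambda)^2=0,\qquad\iota_\lambda\Theta_X(\lambda)+\Theta_X(\lambda)\iota_\lambda=B_X,
\end{equation}
where the first identity is the commutativity of the $G_\xi$ for $W_X$ and $x=0$.

\begin{lemma}\label{bezout}
There are unique kernels $K_X(\lambda,\mu)$ in $\cF_X\otimes\cF_X\otimes\mathcal B_X$ such that $K_V=1$ and such that the operators $\bK_X:=\Pi_X\otimes K_X(\lambda,\mu)$ satisfy
\begin{equation}\label{rec1}
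\bK_X\eps_\mu=\Theta_X(\lambda)\sum_{Y\gtrdot X}\bK_Y.
\end{equation}
Moreover,
\begin{equation}\label{rec2}
\iota_\lambda\bK_X=\sum_{Y\gtrdot X}\bK_Y\,\Theta_X(\mu)^T,\qquad K_X(\lambda,\mu)^T=K_X(\mu,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness holds since $\Pi_X\eps_\mu\ne0$ for $X\ne V$. For the rest we use induction on $r(X)$. Let $\bK'$ and $\bK''$ be the sums of the $\bK_Y$ over the flats $Y\supset X$ with $r(Y)=r(X)-1$ and $r(Y)=r(X)-2$ respectively. For a flat $Z$ of the second kind, $\eps_\alpha\Pi_Z=0$ if $\alpha\in R_Z$, and each $\alpha\in R_X\setminus R_Z$ lies in exactly one $R_Y$ with $Z\gtrdot Y\gtrdot X$. The induction hypothesis thus gives
$$\bK'\eps_\mu=\Theta_X(\lambda)\bK'',\qquad\iota_\lambda\bK'=\bK''\Theta_X(\mu)^T.$$
In particular $\Theta_X(\lambda)\bK'\eps_\mu=0$ by \eqref{koszul}. Choose $\alpha_0\in R_X$ and put
$$\bK_X:=\Theta_X(\lambda)\bK'\iota_{\alpha_0}/\alpha_0(\mu).$$
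Then \eqref{rec1} follows from $\iota_{\alpha_0}\eps_\mu=\alpha_0(\mu)-\eps_\mu\iota_{\alpha_0}$. If $Y\gtrdot X$ and $\omega$ is a unit vector in $Y\cap X^\perp$, then $\eps_\alpha\Pi_Y\iota_{\alpha_0}=\alpha(\omega)\alpha_0(\omega)\Pi_X$ for $\alpha\in R_X$. Hence $\bK_X$ has the required form.

Both sides of the first identity in \eqref{rec2} are unchanged by right multiplication with $\Pi_X$. It therefore suffices to compare them after right multiplication with $\eps_\mu$. By \eqref{koszul} this gives
$$B_X\bK'-\Theta_X(\lambda)\bK''\Theta_X(\mu)^T\quad\text{and}\quad\bK'B_X-\Theta_X(\lambda)\bK''\Theta_X(\mu)^T,$$
and these agree. Transposition and uniqueness now yield the second identity.
\end{proof}

By uniqueness, $K_{gX}(g\lambda,g\mu)=\rho(g)K_X(\lambda,\mu)\rho(g)^{-1}$. We call $K:=K_{\{0\}}$ the \emph{Bezoutian}. If the $B_\alpha$ were scalars, it would be the determinant of $\sum_\alpha B_\alpha\,\alpha\alpha^T/(\alpha(\lambda)\alpha(\mu))$. The kernel $K_X$ is the Bezoutian of the root system $\pm R_X$ in $X^\perp$.

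Summation of \eqref{rec1} over $X$ and the symmetry in \eqref{rec2} show that $\bK:=\sum_X\bK_X$ satisfies
\begin{equation}\label{total}
\bK\eps_\mu=\sum_j\eps_j\,\theta_j(\lambda)\bK,\qquad\bK\eps_\lambda=\sum_j\eps_j\,\bK\theta_j(\mu).
\end{equation}
From now on $\omega$ runs over unit vectors, one from each flat of dimension $1$, and an index $\omega$ refers to the flat $\R\omega$. The top degree part of \eqref{total} reads
\begin{equation}\label{cramer}
\langle\xi,\mu\rangle K=\sum_\omega\langle\xi,\omega\rangle\,\theta_\omega(\lambda)K_\omega,\qquad
\langle\xi,\lambda\rangle K=\sum_\omega\langle\xi,\omega\rangle\,K_\omega\theta_\omega(\mu).
\end{equation}

\begin{lemma}\label{hessian}
Let $\ell_\xi$ be symmetric operators on $M$, linear in $\xi$, such that $\ell_\xi$ commutes with $B_\alpha$ if $\alpha(\xi)=0$. Let $F$ and $m$ be holomorphic functions on an open set of regular points, with values in $\C$ and $M$, such that $\theta_\xi m=(\ell_\xi-\partial_\xi F)m$. Then for critical points $\lambda,\mu$ of $F$,
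$$m(\lambda)^TK(\lambda,\mu)m(\mu)=\begin{cases}0,&\lambda\ne\mu,\\ m(\lambda)^Tm(\lambda)\det\Hess F(\lambda),&\lambda=\mu.\end{cases}$$
\end{lemma}

\begin{proof}
We have $\sum_j\eps_j[\ell_j,\bK]=0$, because $\eps_\xi\Pi_X=0$ for $\xi\in X^\perp$ and $[\ell_\xi,K_X]=0$ for $\xi\in X$. By \eqref{total}, the endomorphism $A(\lambda,\mu):=m(\lambda)^T\bK m(\mu)$ of $\bigwedge\C^N$ thus satisfies
$$A(\lambda,\mu)\,\eps_{\mu-\lambda}=\eps_{\nabla F(\mu)-\nabla F(\lambda)}\,A(\lambda,\mu)$$
for all $\lambda,\mu$. This proves the first case. For $\mu\to\lambda$ we get $A(\lambda,\lambda)\eps_\xi=\eps_{h\xi}A(\lambda,\lambda)$ with $h=\Hess F(\lambda)$. As $A(\lambda,\lambda)$ equals $m^Tm$ in degree $0$, it equals $m^Tm\det h$ in degree $N$.
\end{proof}

For finitely supported $M$-valued functions $\phi,\psi$ on the regular points of $\C^N$ we define the Hermitian forms
$$[\psi,\phi]_X:=\sum_{\lambda,\mu}\psi(\lambda)^*K_X(\bar\lambda,\mu)\phi(\mu),\qquad[\psi,\phi]:=[\psi,\phi]_{\{0\}}.$$
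The group $W$ acts on $M$-valued functions by $(g\phi)(\lambda)=\rho(g)\phi(g^{-1}\lambda)$, and fixed functions are called equivariant. We say that $(R,\kappa)$ is \emph{positive} if $[\phi,\phi]_X\ge0$ for all $E_1,E_2,E_3$, all flats $X$, and all $W_X$-equivariant $\phi$. Equivariance is essential here. In general $B_\alpha$ is indefinite, but on the space where $\rho(s_\alpha)=-1$ its only eigenvalues are $0$ and $4\kappa_\alpha$.

\section{The crystallographic root systems}

For $b\in\C$ we consider the flat connection
\begin{equation}\label{kz}
\partial_\xi\Psi=ib\,\theta_\xi\Psi
\end{equation}
on the regular points of $\C^N$. Its parallel transport does not change if a path is multiplied by a nonzero constant. For regular $\eta\in V$, let $U_\eta$ be the tube of all points whose imaginary part lies in the open chamber of $\eta$. Let $\Psi_\eta$ be the matrix solution on $U_\eta$ with $\Psi_\eta(i\eta)=1$. Gronwall's lemma gives a constant $A=A(\eta)$ with
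\begin{equation}\label{growth}
\|\Psi_\eta(s+i\eta)^{\pm1}\|\le e^{A|b|\,\|s\|}\qquad(s\in V).
\end{equation}
For real $b$, complex conjugation of a path replaces the transport by its inverse adjoint. In particular, $\Psi_{-\eta}(\bar\lambda)=(\Psi_\eta(\lambda)^{-1})^*$.

For regular $\eta,\eta'\in V$, let $\cT(\eta,\eta')$ be the transport from $\eta'$ to $\eta$ through $U_{-\eta}$. It can be computed along any path
\begin{equation}\label{paths}
t\mapsto(1-t)\eta'+t\eta+it(1-t)\zeta\qquad(0\le t\le1)
\end{equation}
such that every wall which separates $\eta$ from $\eta'$ also separates $\eta$ from $\zeta\in V$. Indeed, these paths are regular, and the admissible $\zeta$ form a convex set which contains $-\eta$.

We recall some facts from Section 8.4 of \cite{GP}. Consider a finite group with a BN-pair, Weyl group $W$, and parameters $Q_s$ for the simple reflections $s$. Let $\mathcal X$ be the set of cosets of its Borel subgroup, and let $A_g$ be the 0-1 matrix of the pairs in $\mathcal X^2$ in relative position $g\in W$. Then $A_g^*=A_{g^{-1}}$, and $A_g$ has the row sums $Q_g$, the product of the $Q_s$ over a reduced word for $g$. By Iwahori's theorem, the $A_g$ form a basis of an algebra $\mathcal H$ with the defining relations $(A_s-Q_s)(A_s+1)=0$ and $A_gA_{g'}=A_{gg'}$ whenever the lengths add.

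\begin{lemma}\label{krein}
Let $b>0$, and assume that such a group exists with $Q_{s_\alpha}=e^{2\pi b\kappa_\alpha}$ for all simple roots $\alpha$. Then for $\eta$ in the interior of $C$, the operator $\sum_{g\in W}\cT(\eta,g\eta)\rho(g)$ is positive semidefinite.
\end{lemma}

\begin{proof}
We first recall the usual Hecke relations for the monodromy. Define $\cT^{(j)}$ like $\cT$, but on the complexification of $E_j$ and with $\kappa_\alpha(1-s_\alpha)$ in place of $B_\alpha$. Put $t_g^{(j)}:=\cT^{(j)}(\eta,g\eta)g$. The choice $\zeta=-\eta$ in \eqref{paths} shows that $t_g^{(j)}t_{g'}^{(j)}=t_{gg'}^{(j)}$ if the lengths add. Conjugation of paths shows that $(t_g^{(j)})^*=t^{(j)}_{g^{-1}}$.

Let $s=s_\alpha$ be simple. Moving $\eta$ inside $C$ conjugates $t^{(j)}_s$. If $\eta$ tends to a generic point of the wall $\alpha^\perp$, then $t^{(j)}_s$ tends to $e^{-\pi b\kappa_\alpha(1-s)}s$. The self-adjoint operator $t_s^{(j)}$ thus has its spectrum in $\{1,-Q_s^{-1}\}$. Hence $A_g\mapsto Q_gt_g^{(j)}$ is a $*$-representation of $\mathcal H$.

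Since $B_\alpha=\sum_j\kappa_\alpha(1-s_\alpha^{(j)})-2\kappa_\alpha$ and $w(g\eta)=w(\eta)$, we have
$$\cT(\eta,g\eta)\rho(g)=Q_g\,t_g^{(1)}\otimes t_g^{(2)}\otimes t_g^{(3)}.$$
It therefore suffices to show that the self-adjoint element $P:=\sum_gQ_g^{-2}A_g^{\otimes3}$ of the $C^*$-algebra $\mathcal H^{\otimes3}$ is nonnegative. This is the Krein condition (compare Section 2.3 of \cite{BCN}), and we include the argument. Let $\mathbf 1$ be the indicator function of the diagonal in $\mathcal X^3$. Then
$$\operatorname{tr}(YP)=|\mathcal X|^2\cdot\mathbf 1^TY\mathbf 1\qquad(Y\in\mathcal H^{\otimes3}),$$
because for $Y=A_{g_1}\otimes A_{g_2}\otimes A_{g_3}$ both sides are $|\mathcal X|^3Q_{g_1}$ if $g_1=g_2=g_3$, and $0$ otherwise. Taking for $Y$ the spectral projections of $P$, we obtain $P\ge0$.
\end{proof}

The next identity connects $\cT$ with the Bezoutian. It is a twisted period relation in the sense of \cite{ChM}, and we prove it by a localization argument of the kind used in \cite{An}.

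\begin{lemma}\label{period}
Let $b>0$, and let $\eta,\eta'\in V$ be regular. With $\lambda=s+i\eta$ and $\mu=t-i\eta'$,
$$\int_{V^2}\Psi_\eta(\lambda)^{-1}\sum_Xb^{r(X)}K_X(\lambda,\mu)\,\Psi_{-\eta'}(\mu)\,e^{-(\langle\lambda,\lambda\rangle+\langle\mu,\mu\rangle)/2}\,\frac{ds\,dt}{(2\pi)^N}=e^{\pi bB/2}\,\cT(\eta,\eta').$$
\end{lemma}

\begin{proof}
We use $u:=\mu-i\lambda=t+\eta-i(s+\eta')$ as a complex coordinate on $V^2$. Then $\bar\partial_j=\frac12(\partial_{t_j}-i\partial_{s_j})$, and the exponential equals $e^{-\|u\|^2/2}e^{\langle u,\eta+i\eta'\rangle}$. Put
$$g_X(u):=(b/2)^{r(X)}e^{\langle u,\eta+i\eta'\rangle}\Psi_\eta(\lambda)^{-1}K_X(\lambda,\mu)\Psi_{-\eta'}(\mu),\qquad\mathbf g:=\sum_X\Pi_X\otimes g_X.$$
These functions and their first derivatives grow at most exponentially. As $K_X$ is constant along $X$ in both variables, $\sum_j\eps_j\bar\partial_j\bK=0$. Hence \eqref{kz} and \eqref{total} give
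$$\sum_j\eps_j\bar\partial_j\mathbf g=-\mathbf g\,\eps_u.$$
We multiply from the right by $\iota_{\bar u}$ and take the trace over $\bigwedge^r\C^N$. If $u_X$ is the orthogonal projection of $u$ onto $X+iX$, the result is
$$\sum_{r(Y)=r-1}\langle\bar u_Y,\bar\partial\rangle g_Y=-\sum_{r(X)=r}\|u-u_X\|^2g_X.$$
Integration by parts yields, for $\tau>0$,
$$\sum_{r(Y)=r-1}\int(\dim Y-\tau\|u_Y\|^2)\,g_Ye^{-\tau\|u\|^2}du=\sum_{r(X)=r}\int\|u-u_X\|^2g_Xe^{-\tau\|u\|^2}du.$$
After multiplication by $\tau^{N-r}$ and summation over $r$, this says that
$$I(\tau):=\pi^{-N}\sum_X\tau^{\dim X}\int g_Xe^{-\tau\|u\|^2}du$$
has derivative $0$. The integral in the lemma is $I(1/2)$, and
$$\lim_{\tau\to\infty}I(\tau)=g_V(0)=\Psi_\eta(-\eta'+i\eta)^{-1}\Psi_{-\eta'}(-\eta-i\eta').$$
We multiply the two underlying paths by $-1$ and $i$ respectively. This identifies $g_V(0)$ with the transport from $\eta'$ via $\eta'-i\eta$ to $-i\eta$ in $U_{-\eta}$. The remaining quarter circle from $-i\eta$ to $\eta$ has the transport $e^{-\pi bB/2}$, and the claim follows.
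\end{proof}

Let $\mathcal G:=(\sum_X\cF_X)\otimes M$, a finite dimensional space of functions, and put
$$\Gamma_\eta f:=(2\pi)^{-N/2}\int_{V+i\eta}\Psi_\eta(\lambda)^{-1}f(\lambda)\,e^{-\langle\lambda,\lambda\rangle/2}\,d\lambda\qquad(f\in\mathcal G).$$
Then $\Gamma_{g\eta}(gf)=\rho(g)\Gamma_\eta f$ for $g\in W$.

\begin{lemma}\label{injective}
Fix $\eta$. The number of $b\in\C$ with $|b|\le L$ for which $\Gamma_\eta$ is not injective on $\mathcal G^W$ is $O(L^2)$ for $L\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{growth}, the maximal minors of $\Gamma_\eta|_{\mathcal G^W}$ are entire functions of $b$ of growth $e^{O(|b|^2)}$. By Jensen's formula it suffices to prove injectivity for $b=0$.

By equivariance, this follows from a statement about arbitrary finite sets of linear hyperplanes in a Euclidean space. Let $f$ be a combination of functions $1/(\alpha_1\cdots\alpha_r)$, $r\ge0$, with linearly independent defining forms $\alpha_i$. We claim that $f=0$ if $\int_{V+i\eta}fe^{-\langle\lambda,\lambda\rangle/2}d\lambda=0$ for one $\eta$ in each chamber.

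Indeed, the integral depends only on the chamber. By the residue theorem, its jump across a wall $\alpha^\perp$ is a nonzero multiple of the corresponding integral of $(\alpha f)|_{\alpha^\perp}$. This function is of the same kind for the induced arrangement in $\alpha^\perp$, and all chambers of that arrangement occur. By induction on the dimension, $f$ has no poles. Thus $f$ is constant, and hence $0$.
\end{proof}

\begin{theorem}\label{pos-cryst}
Let $R$ be crystallographic with constant $\kappa$, or let $R=F_4$ with two values of $\kappa$ of ratio $2$. Then $(R,\kappa)$ is positive.
\end{theorem}

\begin{proof}
Let $q$ be a prime and $b:=\ln q/(2\pi\min\kappa)$. The assumption of Lemma \ref{krein} is satisfied by the Chevalley group of type $R$ over $\mathbb F_q$, whose parameters all equal $q$. In the second case we use ${}^2E_6(q)$, which has a Weyl group of type $F_4$ and the parameters $q,q,q^2,q^2$. Levi subgroups do the same for the groups $W_X$, so it suffices to treat $X=\{0\}$. The number of primes with $b\le L$ grows exponentially in $L$. By Lemma \ref{injective} we can thus choose $q$ such that $\Gamma_\eta$ is injective on $\mathcal G^W$, where $\eta$ is fixed in the interior of $C$.

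Let $\phi$ be equivariant. For $f\in\mathcal G$ with homogeneous part $f_{-N}$ of degree $-N$, put $\varphi(f):=\sum_\lambda\phi(\lambda)^*f_{-N}(\bar\lambda)$. This functional is $W$-invariant. By injectivity there is $v\in M$ with
$$\varphi(f)=v^*\Gamma_\eta\sum_gg^{-1}f=\sum_g(\rho(g)v)^*\,\Gamma_{g\eta}f.$$
Write $\sum_Xb^{r(X)}K_X(\lambda,\mu)=\sum_lf_l(\lambda)h_l(\bar\mu)^*$ with $f_l,h_l\in\mathcal G$. We evaluate $\sum_l\varphi(f_l)\overline{\varphi(h_l)}$ with both expressions for $\varphi$. By Lemma \ref{period} this gives
$$b^N[\phi,\phi]=|W|\cdot v^*e^{\pi bB/2}\sum_g\cT(\eta,g\eta)\rho(g)\,v.$$
The positive operator $e^{\pi bB/2}$ commutes with the sum, so the right side is nonnegative by Lemma \ref{krein}.
\end{proof}

\section{The root systems $I_2(m)$, $H_3$, and $H_4$}

For the noncrystallographic root systems no Chevalley groups are available, and we use induction on the rank instead. We may assume that $\kappa=1$ and that the $E_j$ are irreducible, since all kernels respect direct sums. On an irreducible representation $E$ with character $\chi$, the element $\Omega$ acts as the scalar $\Omega(E)=\sum_\alpha(1-\chi(s_\alpha)/\chi(e))$. Thus $B$ is the scalar
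$$B=\Omega(E_1)+\Omega(E_2)+\Omega(E_3)-2|R_+|.$$
Let $\cP_X$ be the space of all functions $K_X\phi:=\sum_\mu K_X(\cdot,\mu)\phi(\mu)$. Its $W_X$-equivariant part $\cP_X^\circ$ consists of the $K_X\phi$ with $W_X$-equivariant $\phi$. We put $n:=\dim\cP^\circ_{\{0\}}$. If $n=0$, then $[\phi,\phi]=0$ for all equivariant $\phi$.

For reducible $R$, \eqref{cramer} shows by induction that $K$ is the tensor product of the Bezoutians of the components. Hence $n$ is multiplicative, and products of positive pairs are positive. Let $M_\alpha$ be the common $(-1)$-eigenspace of the three $s_\alpha^{(j)}$. It is the intersection of the range of $B_\alpha$ with the $(-1)$-eigenspace of $\rho(s_\alpha)$, so that $\cP^\circ_{\alpha^\perp}=\alpha^{-1}M_\alpha$.

\begin{lemma}\label{criteria}
\begin{enumerate}
\item If some $E_j$ is trivial on an irreducible factor of $W$, then $n=0$.
\item If $\cP_\omega^\circ=0$ for all $\omega$, then $n=0$.
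\item Assume that all forms $[\cdot,\cdot]_\omega$ are positive semidefinite on $W_\omega$-equivariant functions. If $B>0$, then $[\phi,\phi]\ge0$ for all equivariant $\phi$. If $B=0$, then $n=0$.
\item Let $n_X$ be the multiplicity of the character $g\mapsto\det(g|_X)$ of the stabilizer of $X$ in $\cP_X^\circ$. If $B\ne0$, then $\sum_X(-1)^{r(X)}n_X=0$, where $X$ runs over representatives of the orbits of flats.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be equivariant and $f=K\phi$.

(1) We may assume that $R$ is irreducible. If $\alpha(\omega)\ne0$, then $K_\omega$ has no pole along $\alpha^\perp$. The first identity in \eqref{cramer} with $\xi=\alpha$ thus shows that $(\alpha f)|_{\alpha^\perp}$ takes its values in the range of $B_\alpha$. By equivariance they lie in $M_\alpha=0$. So $f$ has negative degree and no poles, and $f=0$.

(2) The second identity in \eqref{cramer} gives
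\begin{equation}\label{descent}
\langle\xi,\cdot\rangle f=\sum_\omega\langle\xi,\omega\rangle K_\omega(\theta_\omega\phi),
\end{equation}
where $\theta_\omega\phi$ is $W_\omega$-equivariant. Hence $f=0$.

(3) Since $\theta_\mu(\mu)=B$, the first identity in \eqref{cramer} gives $KB=\sum_\omega\theta_\omega(\lambda)K_\omega\theta_\omega(\mu)$. Therefore
$$B\,[\phi,\phi]=\sum_\omega[\theta_\omega\phi,\theta_\omega\phi]_\omega\ge0.$$
If $B=0$, the Cauchy-Schwarz inequality yields $K_\omega(\theta_\omega\phi)=0$ for all $\omega$, and $f=0$ by \eqref{descent}.

(4) By \eqref{rec1} and \eqref{rec2}, the span of the functions $\bK(\cdot,\mu)v$ with $v\in\bigwedge\C^N\otimes M$ is stable under $\Theta(\lambda)$ and $\iota_\lambda$. By \eqref{koszul} it is an exact complex. The spaces of logarithmic forms $\bigwedge^{r(X)}X^\perp\otimes\cF_X$ are linearly independent by Brieskorn's lemma \cite{OT}. Applied in both variables, this identifies the complex with $\bigoplus_X\bigwedge^{r(X)}X^\perp\otimes\cP_X$. The sum in (4) is the Euler characteristic of its $\det$-isotypic part.
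\end{proof}

\begin{theorem}\label{pos-all}
Every root system with constant multiplicity is positive.
\end{theorem}

\begin{proof}
By Theorem \ref{pos-cryst} it remains to consider $I_2(m)$, $H_3$, and $H_4$. By induction we only need the flat $\{0\}$, and by Lemma \ref{criteria}(1) we may assume that no $E_j$ is trivial.

For $I_2(m)$ we have $\Omega(E_j)\ge m=|R_+|$, and for $H_3$ we have $\Omega(E_j)\ge10$ and $|R_+|=15$. So $B\ge0$ in both cases, and Lemma \ref{criteria}(3) applies. For later use we note that for $I_2(m)$ with odd $m$, Lemma \ref{criteria}(4) gives
\begin{equation}\label{dihedral}
n=1-\dim(M\otimes\det)^W.
\end{equation}

Now let $R=H_4$, where $|R_+|=60$. It suffices to show that $B<0$ implies $n=0$. The nontrivial irreducible representations with $\Omega<60$ are the spaces $Y_l$ of harmonic polynomials of degree $l=1,\ldots,5$, the Galois conjugates $\bar Y_1,\bar Y_2$, and $Y_1\otimes\bar Y_1$:
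$$\begin{array}{c|ccccc}
E&Y_1,\bar Y_1&Y_2,\bar Y_2&Y_3,\ Y_1\otimes\bar Y_1&Y_4&Y_5\\\hline
\dim E&4&9&16&25&36\\
\chi(s_\alpha)&2&3&4&5&6\\
\Omega(E)&30&40&45&48&50
\end{array}$$
See \cite{GP}; the completeness of the list can be checked from $\sum_\chi\chi(s_\alpha)^2=240$. Let $B<0$, and order the $E_j$ by increasing $\Omega$. Then $\Omega(E_1)=30$, and either $\Omega(E_2)=30$, or $\Omega(E_2)=40$ and $\Omega(E_3)\le48$.

We show that $\cP_X^\circ=0$ for all lines $X$, which suffices by Lemma \ref{criteria}(2). If $X$ is any flat with reducible $W_X$, then each constituent of $E_1|_{W_X}$ is trivial on a factor, so $\cP_X^\circ=0$. If $W_X$ has type $A_2$, then neither $E_1$ nor $E_2$ contains its sign character, and $\cP_X^\circ=0$ by \eqref{dihedral}. By Lemma \ref{criteria}(2) the same then holds for type $A_3$. Only type $H_3$ is left.

We write $W(H_3)=\mathfrak A_5\times\{\pm1\}$. Its irreducible representations are $1^\pm,3^\pm,\bar3^\pm,4^\pm,5^\pm$, where the sign gives the action of $-1$. Let $\psi_j$ be a nontrivial constituent of the restriction of $E_j$. From here on, $M$, $B$, and $n$ refer to $H_3$ and the $\psi_j$, and we have to show that $n=0$. We have $\psi_1\in\{3^-,\bar3^-\}$ and $\psi_2\in\{3^-,\bar3^-,5^+\}$. The computation below is symmetric under Galois conjugation, so let $\psi_1=3^-$. The elements of $\cP_{\{0\}}$ are odd functions, so we may assume that $-1$ acts on $M$ as $-1$.

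With the two-dimensional representations $\sigma,\bar\sigma$ of $W(I_2(5))$, the restrictions to this subgroup are
$$3^-=1+\sigma,\qquad\bar3^-=1+\bar\sigma,\qquad4^\pm=\sigma+\bar\sigma,\qquad5^+=1+\sigma+\bar\sigma,$$
and a change of the upper sign replaces $1$ by $\det$. If $\psi_2=5^+$, then $\Omega(E_3)\le48$. In this case $E_3$ does not contain the sign character of $W(I_2(5))$, which occurs neither in polynomials of degree below $5$ nor in $Y_1\otimes\bar Y_1$. This excludes $\psi_3=3^+,\bar3^+$. If all $\psi_j$ lie in $\{3^-,\bar3^-\}$, then $B=0$ and thus $n=0$.

Eight cases remain, all with $B>0$. For them Lemma \ref{criteria}(4) reads $n=n_0-n_1+n_2$, with the following contributions of $V$, the mirrors, and the five-fold axes.

First, $n_0=\dim M^{\mathfrak A_5}$. It is read off from $3\otimes3=1+3+5$, $3\otimes\bar3=4+5$, and $3\otimes5=3+\bar3+4+5$.

Next, $n_1$ is the dimension of the fixed space in $M_\alpha$ of the four-group in $\mathfrak A_5$ which contains $-s_\alpha$. Let $1,\tau_1,\tau_2,\tau_3$ be its characters, with $\tau_1(-s_\alpha)=1$. The $(-1)$-eigenspace of $s_\alpha$ is $1$ in $1^-$, it is $\tau_1$ in $3^-$ and $\bar3^-$, it is $1+\tau_1$ in $4^-$, it is $1+1+\tau_1$ in $5^-$, and it is $\tau_2+\tau_3$ in $4^+$ and $5^+$.

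Finally, by \eqref{dihedral}, $n_2$ counts the triples $(\sigma,\sigma,\sigma)$ and $(\sigma,\bar\sigma,\det)$ in the restrictions of $(\psi_1,\psi_2,\psi_3)$. We obtain
$$\begin{array}{c|ccc|ccc|cc}
\psi_2&3^-&3^-&3^-&\bar3^-&\bar3^-&\bar3^-&5^+&5^+\\
\psi_3&1^-&4^-&5^-&1^-&4^-&5^-&4^+&5^+\\\hline
n_0&1&0&1&0&1&1&1&1\\
n_1&1&1&2&1&1&2&2&2\\
n_2&0&1&1&1&0&1&1&1
\end{array}$$
Hence $n=0$ in all cases.
\end{proof}

\section{The convolution of real points}

We return to the function $S$ from Section 2. Positivity enters through the following inequality.

\begin{lemma}\label{pick}
Let $(R,\kappa)$ be positive, $x,y\in V$, and $z\in\C^N$ regular. Let $\lambda_0$ be a regular and nondegenerate critical point of
$$F(\lambda):=S(x,\lambda)+S(y,\lambda)-S(z,\lambda)$$
in a ball around $0$ on which the three terms are defined as in Section 2. Then
$$\langle\im z,\im\nabla_zS(z,\lambda_0)\rangle\ge0.$$
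\end{lemma}

\begin{proof}
Let $E_1=E_2=E_3=\R^W$, and let $\operatorname{sgn}$ be multiplication by $g\mapsto\det g$. It anticommutes with $s_\alpha$ and $\tilde s_\alpha$. With $\eta:=\im z$ we put
\begin{align*}
m(\lambda)&:=a(x,\lambda)\otimes a(y,\lambda)\otimes\operatorname{sgn}a(z,\lambda),\\
\ell_\xi&:=D^{(1)}(x,\xi)+D^{(2)}(y,\xi)-D^{(3)}(z,\xi),\qquad Z_\xi:=D^{(3)}(\eta,\xi).
\end{align*}
Lemma \ref{eigen} gives $\theta_\xi m=(\ell_\xi-\partial_\xi F)m$ and
\begin{equation}\label{z-eq}
\langle\eta,\nabla_zS(z,\lambda)\rangle\,m=Z_\lambda m-\sum_\alpha\kappa_\alpha\frac{\alpha(\eta)}{\alpha(z)}(1+\tilde s_\alpha^{(3)})m.
\end{equation}
Define $\phi$ on the orbit of $\lambda_0$ by $\phi(g\lambda_0):=\rho(g)m(\lambda_0)=\det(g)\,m(g\lambda_0)$. Both $\phi$ and $\bar\phi(\lambda):=\overline{\phi(\bar\lambda)}$ are equivariant. By Lemma \ref{hessian},
$$[\bar\phi,\phi]=|W|\,m(\lambda_0)^Tm(\lambda_0)\det\Hess F(\lambda_0)\ne0.$$
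Positivity and the Cauchy-Schwarz inequality thus imply $[\phi,\phi]>0$.

Put $(Z\phi)(\mu):=Z_\mu\phi(\mu)$. The support of $\phi$ consists of critical points, so $\theta_\omega\phi=\ell_\omega\phi$. The first identity in \eqref{cramer} therefore yields
$$[\phi,Z\phi]=\sum_\omega[\ell_\omega\phi,Z_\omega\phi]_\omega.$$
As $x$ and $y$ are real, $\ell_\omega=\re\ell_\omega-iZ_\omega$. The real diagonal matrices $\re\ell_\omega$ and $Z_\omega$ commute with $K_\omega$ and with $\rho(W_\omega)$. Hence $[(\re\ell_\omega)\phi,Z_\omega\phi]_\omega$ is real, and $Z_\omega\phi$ is $W_\omega$-equivariant. Similarly, $\tilde s_\alpha^{(3)}$ commutes with $K$ and $\rho(W)$. So $\phi_\alpha:=(1+\tilde s_\alpha^{(3)})\phi$ is equivariant, and $[\phi,\phi_\alpha]=\frac12[\phi_\alpha,\phi_\alpha]$. Pairing \eqref{z-eq} with $\phi$ and taking imaginary parts, we arrive at
$$\langle\eta,\im\nabla_zS(z,\lambda_0)\rangle\,[\phi,\phi]=\sum_\omega[Z_\omega\phi,Z_\omega\phi]_\omega+\sum_\alpha\frac{\kappa_\alpha\,\alpha(\eta)^2}{2|\alpha(z)|^2}\,[\phi_\alpha,\phi_\alpha].$$
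All terms on the right are nonnegative.
\end{proof}

\begin{theorem}\label{main}
Let $R$ be an arbitrary root system with constant multiplicity $\kappa>0$, or let $R=F_4$ with two values of $\kappa$ of ratio $2$. Then for all $x,y\in V$, the orbit $x\boxplus y$ is contained in $V$, and $\Sigma(x,y)$ is positive semidefinite.

In particular, for $\beta\to\infty$ the functionals $\delta_x*_{\beta\kappa}\delta_y$ converge to a point measure on $C$, and the rescaled moments in \eqref{clt} converge to those of a normal distribution.
\end{theorem}

\begin{proof}
By Theorems \ref{pos-cryst} and \ref{pos-all}, $(R,\kappa)$ is positive. The polynomial $\det\Sigma(x,y)\cdot\prod_\alpha\alpha(x\boxplus y)^2$ does not vanish at $(x_*,x_*)$ by Lemma \ref{lines}. Moreover $c(V)$ is closed, since $c$ is proper. By continuity we may thus assume that $\Sigma:=\Sigma(x,y)$ is invertible and that $z_0\in x\boxplus y$ is regular. The Jacobian $c'(z_0)$ is then invertible by Lemma \ref{basic}.

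We regard $S$ and the function $F$ of Lemma \ref{pick} as holomorphic functions of $(z,p)$ near $(z_0,0)$. By \eqref{expansion},
$$\nabla_pF(z,0)=c(z_0)-c(z),\qquad\Hess_pF(z_0,0)=\Sigma.$$
For $z$ near $z_0$, the implicit function theorem gives a nondegenerate critical point $p_*(z)$ of $F(z,\cdot)$, with $p_*(z_0)=0$ and $p_*'(z_0)=\Sigma^{-1}c'(z_0)$. The holomorphic map $\Phi(z):=(\nabla_zS)(z,p_*(z))$ satisfies
$$\Phi(z_0)=0,\qquad\Phi'(z_0)=c'(z_0)^T\Sigma^{-1}c'(z_0).$$
As $p_*$ is locally biholomorphic, for a dense set of $z$ we have $p_*(z)=p(\lambda_0)$ with a small regular $\lambda_0$. Then $\lambda_0$ is a nondegenerate critical point in the variable $\lambda$ as well. Lemma \ref{pick} and continuity show that
\begin{equation}\label{pick-local}
\langle\im z,\im\Phi(z)\rangle\ge0\qquad\text{for all $z$ near $z_0$.}
\end{equation}
For $z=z_0+h$, the left side equals $\langle\im z_0,\im(\Phi'(z_0)h)\rangle+O(\|h\|^2)$. Since $\Phi'(z_0)$ is invertible, this forces $\im z_0=0$.

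We now insert $z=z_0+it\xi$ with $\xi\in V$ into \eqref{pick-local} and let $t\to0$. This gives $\xi^T\Phi'(z_0)\xi\ge0$, so $\Sigma$ is positive definite. The last statement follows from Lemma \ref{freeze}.
\end{proof}

Among the irreducible root systems, nonconstant multiplicities occur only for $B_N$, $I_2(m)$, and $F_4$. By Theorem 2 of \cite{P}, the rectangular convolution with any parameter greater than $-1$ preserves nonnegative zeros. With Example \ref{examples} we thus obtain:

\begin{corollary}\label{all}
Let $R$ be irreducible and $\kappa>0$. If $R=F_4$, assume that the ratio of the two values of $\kappa$ is $1/2$, $1$, or $2$. Then $x\boxplus y$ is real for all real $x,y$.
\end{corollary}

In all these cases we identify $x\boxplus y$ with its representative in $C$, which makes $(C,\boxplus)$ a commutative topological semigroup. The arguments of \cite{GSS}, which adapt those of Blachman \cite{Bl}, now carry over. We put $\|H\|^{-2}:=0$ on $\partial C$. This extension is continuous, since $\langle H(x),x_*\rangle\ge\kappa_\alpha\alpha(x_*)/\alpha(x)$ for all $\alpha\in R_+$.

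\begin{theorem}\label{stam}
Let $(R,\kappa)$ be as in Theorem \ref{main} or Corollary \ref{all}. Then for each $\xi\in C$, the function $(x,y)\mapsto\langle\xi,x\boxplus y\rangle$ is convex on $V^2$. The inequalities \eqref{ineq} hold for all $x,y\in C$, with equality for nonnegative multiples of $x_*$.
\end{theorem}

\begin{proof}
The homogeneous polynomial $\prod_{g\in W}(t-\langle g\xi,x\boxplus y\rangle)$ in $(t,x,y)$ has only real zeros in $t$. Its largest zero $\langle\xi,x\boxplus y\rangle$ is therefore convex by G\aa rding's theorem \cite{Ga}.

For \eqref{ineq} we may assume by continuity that $x$, $y$, and $z=x\boxplus y$ are regular. We differentiate $\|z\|^2=\|x\|^2+\|y\|^2$ twice in a fixed direction $(h_1,h_2)$ and get
$$\|\dot z\|^2+\langle z,\ddot z\rangle=\|h_1\|^2+\|h_2\|^2.$$
Here $\langle z,\ddot z\rangle\ge0$ by convexity. For $h_1=sH(x)$ and $h_2=tH(y)$ we have $\dot z=(s+t)H(z)$ by \eqref{hj}. Thus
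\begin{equation}\label{blachman}
(s+t)^2\|H(z)\|^2\le s^2\|H(x)\|^2+t^2\|H(y)\|^2.
\end{equation}
The choice $s=\|H(x)\|^{-2}$, $t=\|H(y)\|^{-2}$ gives the first inequality.

The function $\mathcal N:=w^{1/\gamma}$ is homogeneous of degree $2$. Along solutions of \eqref{ode} we have $\frac d{dt}\ln\mathcal N=\frac2\gamma\|H\|^2$, and $\mathcal N(x(t))\sim t\,\mathcal N(x_*)$ for $t\to\infty$ by Lemma \ref{lines}. Let $x$ and $y$ move along the vector field $\mathcal NH$. This motion exists for all positive times, and $z$ moves with the velocity $(\mathcal N(x)+\mathcal N(y))H(z)$. By \eqref{blachman} with $s=\mathcal N(x)$ and $t=\mathcal N(y)$, the quotient $(\mathcal N(x)+\mathcal N(y))/\mathcal N(z)$ is nondecreasing. Its limit is $1$, which proves the second inequality. The equality cases follow from $\sqrt s\,x_*\boxplus\sqrt t\,x_*=\sqrt{s+t}\,x_*$.
\end{proof}

By \eqref{ineq}, $x\boxplus y$ lies in the interior of $C$ as soon as one summand does. For $y=\sqrt t\,x_*$, this and Lemma \ref{lines} give back the existence and uniqueness theorems of \cite{VW} for a start on the boundary.

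\end{document}
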